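# Mechanism Design with Unknown Correlated Distributions: A Short Proof of the Revenue Bound at an Interior Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Albert, Conitzer, and Stone (2017) study a seller facing one bidder whose type is correlated with an external signal. Types and signals are finite, and the bidder privately knows which member of a convergent sequence is their joint distribution. If the limit satisfies an interior point assumption, no incentive compatible and individually rational mechanism asymptotically earns more than the optimal revenue of the limit. We prove this theorem with one chain of inequalities, comparing the bidder's utility before and after a small discount. We also extend it to a fixed number of samples, provided that the constraints hold for each sample realization or that payments are uniformly bounded below. An example shows that the extension can fail without such a condition.

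## 1 Introduction

Auctions allocate procurement contracts, advertising, and spectrum, so their revenue matters. When bidders are plentiful, competition can substitute for knowledge of their valuations (Bulow and Klemperer 1996). In a thin market the seller must rely on the distribution of valuations (Myerson 1981).

Correlation makes this knowledge especially valuable. Under a generic condition, a seller who knows the distribution can collect the entire surplus (Crémer and McLean 1985). With samples, she can still do so when the distribution is one of finitely many candidates satisfying that condition (Fu et al. 2014).

What happens with infinitely many candidates? Albert, Conitzer, and Stone (2017), hereafter ACS, consider candidates converging to an interior point. They show that the optimal revenue at the limit asymptotically caps the revenue along the sequence. If the limit is independent, the benefit of correlation disappears.

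**Contribution.** We give a short proof of this theorem under the same hypotheses. It rests on two observations.

- A bidder's expected payment can be estimated by how much he gains from a small discount on all payments.
- With or without the discount, his utility is a convex function of his belief that is bounded near the limit. It therefore changes little when the belief changes little.

Thus a bidder at the limit, offered a small discount, pays almost as much as a bidder near the limit. The proof needs no preliminary lemma, no bound on realized payments, no limit of mechanisms, and no duality. The same inequalities also give the positive result of ACS.

## 2 Background

### Problem Description

A seller offers one item to one bidder. The bidder has a type $\theta$ in a finite set $\Theta$ and a valuation $v(\theta)\ge0$. After his report, the seller observes a signal $\omega$ in a finite set $\Omega$. The pair has distribution $\pi(\theta,\omega)=f(\theta)\pi(\omega|\theta)$. As in ACS, the marginal $f$ is known, so all distributions considered share it. We take $f(\theta)>0$ for all $\theta$, and call the vector $\pi(\cdot|\theta)$ a *belief*.

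**Definition 1 (Contract and Bidder Utility).** A *contract* $c=(p_c,x_c)\in[0,1]^\Omega\times\mathbb R^\Omega$ lists an allocation probability and a payment for each signal. Its expected utility to type $\theta$ with belief $b$ is $b\cdot(v(\theta)p_c-x_c)$. The *null contract* is $(0,0)$.

**Definition 2 (Mechanism, IR, and IC).** A *mechanism* assigns a contract to each report. It is *ex-interim individually rational* (IR) if truthful reporting always has nonnegative expected utility. It is *Bayesian incentive compatible* (IC) if truthful reporting always maximizes expected utility.

**Definition 3 (Optimal Revenue).** When $\pi$ is known, a report is a type. The *optimal revenue* for $\pi$ is the largest expected payment of an IC and IR mechanism.

This maximum exists because it is the value of a feasible linear program whose objective is bounded by IR.

A *menu* is a finite set of contracts containing the null contract. Assigning every type a favorite contract from a menu always gives an IC and IR mechanism.

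## 3 Learning Optimal Mechanisms

### Converging Sequences of Distributions

**Definition 4 (Converging Distributions).** The sequence $\{\pi_i\}_{i\ge1}$ *converges to* $\pi^*$ if $\pi_i(\cdot|\theta)\to\pi^*(\cdot|\theta)$ for every $\theta$.

### Distribution as Private Information

**Definition 5 (Mechanism with Private Distributions).** The bidder knows the pair $(\theta,\pi_i)$, holds the belief $\pi_i(\cdot|\theta)$, and may report any pair $(\theta',\pi_j)$. IC and IR are required for every true pair. If $c(\theta,i)$ is the contract assigned to $(\theta,\pi_i)$, the revenue under $\pi_i$ is
$$\mathrm{Rev}_i=\sum_\theta f(\theta)\;\pi_i(\cdot|\theta)\cdot x_{c(\theta,i)}.$$

### Convergence to an Interior Point

The following is the standing assumption of ACS.

**Assumption 1 (Interior Point).** For each $\theta$, the belief $\pi^*(\cdot|\theta)$ is a convex combination, with strictly positive weights, of $|\Omega|$ affinely independent beliefs of the form $\pi_j(\cdot|\theta')$.

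Fix such a representation for each $\theta$. Call the finitely many pairs $(\theta',\pi_j)$ that occur *anchors*, and let $K$ be the convex hull of their beliefs. Each $\pi^*(\cdot|\theta)$ is interior to a full-dimensional simplex in the hyperplane $H=\{b:\sum_\omega b(\omega)=1\}$, and that simplex lies in $K$. So $K$ is a neighborhood in $H$ of every $\pi^*(\cdot|\theta)$.

### Inapproximability of the Optimal Mechanism

**Theorem 1 (ACS).** *Suppose $\{\pi_i\}$ converges to $\pi^*$ and satisfies Assumption 1. Let $R$ be the optimal revenue for $\pi^*$. For every IC and IR mechanism with private distributions and every $k>0$, there is a $T$ such that $\mathrm{Rev}_i<R+k$ for all $i\ge T$.*

*Proof.* Let $B\ge0$ be the largest truthful expected utility of an anchor, and put $C=B+\max_\theta v(\theta)$. By IC, no contract of the mechanism pays an anchor more than $B$ in expectation. By linearity, every such contract $c$, and also the null contract, satisfies
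$$b\cdot x_c\ge-B\qquad\text{for all }b\in K.\tag{1}$$

Fix $\delta\in(0,1)$, and abbreviate $q=\pi_i(\cdot|\theta)$ and $q^*=\pi^*(\cdot|\theta)$. Define $r,r'\in H$ by
$$q=(1-\delta^2)q^*+\delta^2r,\qquad q^*=(1-\delta^2)q+\delta^2r'.\tag{2}$$
Both $r$ and $r'$ tend to $q^*$ as $i\to\infty$. So there is a $T$ such that $r,r'\in K$ for all $i\ge T$ and all $\theta$. Fix $i\ge T$.

Let $M$ be the menu consisting of the contracts $c(\theta',i)$, for $\theta'\in\Theta$, and the null contract. The utility of type $\theta$ from $M$, at full price and at a discount, is
$$W(b)=\max_{c\in M}\,b\cdot\big(v(\theta)p_c-x_c\big),\qquad \widetilde W(b)=\max_{c\in M}\,b\cdot\big(v(\theta)p_c-(1-\delta)x_c\big).$$
Both functions are convex and nonnegative, and by (1) both are at most $C$ on $K$. Hence (2) gives
$$\widetilde W(q)\le\widetilde W(q^*)+\delta^2C,\qquad W(q^*)\le W(q)+\delta^2C.\tag{3}$$

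By IC and IR, the contract $c=c(\theta,i)$ attains $W(q)$. Let $d=d(\theta)$ attain $\widetilde W(q^*)$. Then
$$\delta\,q\cdot x_c\;\le\;\widetilde W(q)-W(q)\;\le\;\widetilde W(q^*)-W(q^*)+2\delta^2C\;\le\;\delta\,q^*\cdot x_d+2\delta^2C.\tag{4}$$
The first inequality holds because $c$ is a candidate in the maximum defining $\widetilde W(q)$. The second is (3). The third holds because $d$ is a candidate in the maximum defining $W(q^*)$.

The assignment $\theta\mapsto(p_{d(\theta)},(1-\delta)x_{d(\theta)})$ gives each type under $\pi^*$ a favorite contract from the discounted menu. It is therefore IC and IR for $\pi^*$, and earns at most $R$. Dividing (4) by $\delta$ and averaging with weights $f(\theta)$ yields
$$\mathrm{Rev}_i\le\frac{R}{1-\delta}+2\delta C\qquad\text{for all }i\ge T.\tag{5}$$
Since $C$ does not depend on $\delta$, the right side is below $R+k$ when $\delta$ is small enough. ∎

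**Remark 1 (Rate).** Suppose $K$ contains the closed ball of radius $\rho$ in $H$ about each $\pi^*(\cdot|\theta)$, and let $\Delta_i=\max_\theta\|\pi_i(\cdot|\theta)-\pi^*(\cdot|\theta)\|$. Then $r,r'\in K$ whenever $\delta^2\ge\Delta_i/\rho$. So the proof gives $\mathrm{Rev}_i\le R+O(\sqrt{\Delta_i})$, with a constant that depends on the mechanism only through $B$.

**Remark 2 (Varying Marginals).** Theorem 1 also holds if $\pi_i$ has marginal $f_i$ and $f_i\to f$. For $i\ge T$ we have $q\in K$, so (1) and IR give $|q\cdot x_c|\le C$. Changing the weights therefore adds at most $C\|f_i-f\|_1$ to (5).

### When Sampling Does Not Help

Now let the contract also depend on a list $s$ of $m$ independent samples from the true distribution. The number $m$ is fixed, and $s$ is independent of the current $(\theta,\omega)$. ACS state as a corollary that the bound survives access to finitely many samples. Whether it does depends on how the constraints treat $s$.

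**Corollary 1 (Sampling).** *For a converging sequence satisfying Assumption 1, the conclusion of Theorem 1 holds for a mechanism with $m$ samples in either of these cases:*

*(a) IC and IR hold for every value of $s$.*

*(b) IC and IR hold in expectation over $s$, and all payments are at least $-B$ for some constant $B\ge0$.*

*Proof.* (a) Apply Theorem 1 to each of the finitely many values of $s$, and take the largest $T$. For $i\ge T$, the revenue is an average of numbers below $R+k$.

(b) Regard $(\omega,s)$ as the signal. The beliefs $\pi_i(\cdot|\theta)\otimes\pi_i^{\otimes m}$ converge to $\pi^*(\cdot|\theta)\otimes(\pi^*)^{\otimes m}$, which has full support by Assumption 1. The proof of Theorem 1 used the anchors only to obtain a neighborhood $K$ of the limit beliefs on which (1) holds. Here the whole probability simplex is such a neighborhood, so the proof applies.

It remains to see that the enlarged limit problem has optimal revenue $R$. In that problem $s$ has a fixed law and is independent of $(\theta,\omega)$. Averaging each contract over $s$ therefore removes the samples while preserving every expected utility and payment. ∎

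The next example shows that the payment bound in (b) cannot simply be removed.

**Proposition 1 (One Hidden Sample Can Help).** *There is a converging sequence satisfying Assumption 1, with $R=1$, and a mechanism with one sample that is IC and IR in expectation over the sample and earns $3/2$ under every $\pi_i$.*

*Proof.* Let $\theta$ be uniform on $\{1,2\}$, with $v(\theta)=\theta$ and $\Omega=\{-1,1\}$. Put
$$\pi_i(\omega|\theta)=\frac{1+\omega\theta a_i}{2},\qquad a_i=\frac{(-1)^i}{i+2}.$$
In the limit, $\omega$ is uniform and independent of $\theta$. Assumption 1 holds because $a_1<0<a_2$.

To compute $R$, let $P_\theta$ and $X_\theta$ be the expected allocation and payment of type $\theta$ under $\pi^*$. IC for type 2 and IR for type 1 give $2P_2-X_2\ge2P_1-X_1\ge X_1$. Hence $(X_1+X_2)/2\le1$, and a posted price of 1 attains this bound.

Given a sample $(\hat\theta,\hat\omega)$, the mechanism always allocates the item. It charges 2 for any report $(2,\pi_i)$. For the report $(1,\pi_i)$ it charges
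$$2+YZ+2Y-4Z,\qquad\text{where } Y=\frac{\omega}{a_i},\quad Z=\frac{\hat\omega}{\hat\theta a_i}.$$
Suppose the truth is $(\theta,\pi_j)$, and let $t=a_j/a_i$. Then $Y$ and $Z$ are independent, with means $\theta t$ and $t$. The expected charge for reporting $(1,\pi_i)$ is thus $1+(t-1)^2$ if $\theta=1$, and $2+2t^2$ if $\theta=2$.

In expectation, every report costs the bidder at least his valuation, and the truthful report costs exactly his valuation. The mechanism is therefore IC and IR, and earns $3/2$. ∎

If the sample is regarded as part of the signal, the same example shows that Assumption 1 cannot be dropped from Theorem 1.

### Near Optimal Revenue Close to a Known Distribution

ACS also give a positive result for distributions satisfying the full surplus extraction condition of Albert, Conitzer, and Lopomo (2016). When the bidder reports his distribution, exchanging the two beliefs in (4) proves it without that condition.

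**Theorem 2.** *Let $\pi^*$ have optimal revenue $R$, and let $k>0$. There are an $\epsilon>0$ and an IC and IR mechanism with reports $(\theta,\pi')$ that earns at least $R-k$ under every $\pi'$ with marginal $f$ and $\max_\theta\|\pi'(\cdot|\theta)-\pi^*(\cdot|\theta)\|<\epsilon$.*

*Proof.* Let $M$ consist of the contracts of an optimal mechanism for $\pi^*$ and the null contract. Fix $\delta\in(0,1)$, and define $W$ and $\widetilde W$ as before. On the report $(\theta,\pi')$, put $q=\pi'(\cdot|\theta)$ and assign a contract $d$ attaining $\widetilde W(q)$, at the discounted price. This mechanism is IC and IR.

Both functions are continuous. Choose $\epsilon$ so that, for every $\theta$, each differs by at most $\delta^2$ between $q$ and $q^*=\pi^*(\cdot|\theta)$. If $c$ is the contract of type $\theta$ in the optimal mechanism, then as in (4),
$$\delta\,q^*\cdot x_c\le\widetilde W(q^*)-W(q^*)\le\widetilde W(q)-W(q)+2\delta^2\le\delta\,q\cdot x_d+2\delta^2.$$
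The revenue is therefore at least $(1-\delta)(R-2\delta)$, which exceeds $R-k$ for small $\delta$. ∎

## 4 Related Work

**Unknown correlated distributions.** Theorem 1, its model, and the insight that surrounding beliefs restrict the seller's side bets are due to ACS; see also Albert et al. (2022). The statements here follow their conference presentation. As I recall their argument, it proves a geometric lemma about the surrounding beliefs, deduces a uniform two-sided bound on realized payments, and then transfers the mechanism to $\pi^*$. I have not rechecked that outline against the full text. The present proof needs only the one-sided bound (1) on expected payments, which is immediate from IC.

**Sampling.** Fu et al. (2014) prove an earlier impossibility result, for dominant strategy auctions and two distributions on opposite sides of an independent one. They also introduce the use of samples as extra signals to bet on. Proposition 1 applies that idea to an infinite family.

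**Discounts and revenue continuity.** Discounting a menu to protect revenue against perturbations is a known device, usually attributed to Nisan; see Balcan et al. (2008). Hart and Reny (2019) and Hart and Nisan (2025) prove continuity of revenue in the distribution of valuations by rescaling, and theirs are the closest arguments to ours. Here the perturbation is to beliefs, which multiply payments that have no a priori bound. Inequality (3) handles this. It is the textbook argument for the continuity of a bounded convex function (cf. Rockafellar 1970, §10). Babaioff, Kleinberg, and Paes Leme (2012) prove a lower semicontinuity result analogous to Theorem 2 for selling information.
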